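# Equilibrium Computation in Multidimensional Congestion Games: A Reduced-Game Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main algorithmic theorem of Irfan, Chan, and Soundy [2024], which bounds the time needed to decide whether a $k$-dimensional congestion game with arbitrary costs has a pure-strategy Nash equilibrium (PSNE). The original proof guesses the total load, computes the strategies that are stable under the guess, and tests whether those strategies can realize it. We replace these three stages by one recurrence, which removes the last player and treats her demand as background load. Its correctness is immediate from the definition of a PSNE. The resulting running-time bound is smaller than the original one. The same algorithm also yields the refinements for binary demands and for $k$-class games, which previously needed a second analysis and a second algorithm.

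## 1 INTRODUCTION

Congestion games describe players who share resources and pay more or less for each one according to how heavily it is used. When all demands are equal, a PSNE exists [Rosenthal, 1973]. With unequal demands it may not, and deciding whether it does is strongly NP-complete [Dunkel and Schulz, 2008]. In a $k$-dimensional congestion game ($k$-DCG) the demands are vectors, and Klimm and Schütz [2022] characterized the cost functions that guarantee a PSNE.

Irfan et al. [2024] treated arbitrary cost functions. Consider $n$ players, $m$ resources, at most $p$ strategies per player, and total demand at most $w_{\max}$ in each dimension. The central result of their paper, Theorem 5, is that PSNE existence can be decided in time

$$\mathcal O\Big((w_{\max})^{km}\big(nkp^2m^2+nkmp\,(w_{\max})^{km}\big)\Big). \tag{1}$$

This is polynomial in $n$, $p$, and $w_{\max}$ for fixed $k$ and $m$. Their proof, framed as a constraint satisfaction problem, loops over all $(w_{\max}+1)^{km}$ candidates for the total load, a number they write as $\mathcal O((w_{\max})^{km})$. For each candidate, one procedure compares pairs of strategies to find the stable ones. A second procedure, a subset-sum dynamic program, tests whether stable strategies add up to the candidate.

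Fixing an aggregate and then running a dynamic program also appears in the work of Barman and Ligett [2015] on correlated equilibria. Soundy et al. [2025] give a PSNE algorithm for the wider class of additive aggregate games with bounded aggregate space. Our comparison is with the 2024 argument, the only proof of (1) that we have examined. It raises the question: *Is it necessary to guess the total load and then verify the guess?*

**Table 1:** Running times up to constant factors. Here $w=w_{\max}$, which is written $\check n$ for binary demands.

| Problem | Irfan et al. [2024] | This paper (Algorithm 1 in all cases) |
|---|---|---|
| General $k$-DCG | $w^{km}(nkp^2m^2+nkmp\,w^{km})$ | $nkmp\,(1+w/2)^{2km}$ |
| Binary demands | $\check n^{km}(nkp^2m^2+\min\{nkmp\,\check n^{km},\,n^{km+1}p\})$ | $nkmp\,(1+\check n/2)^{2km}$ |
| $k$-class game | $w^{km}(np^2m^2+nkmp\,w^{m})$ | $nkmp\,(1+w)^{(k-1)m}(1+w/2)^{2m}$ |

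### Our Contributions

We show that the guess can be dropped. Our subproblems are themselves congestion games, with fewer players and a background load. They satisfy one recurrence, and the answer is read from a single subproblem. The proof consists of this recurrence and a count of table entries, and it relies on no outside result. Table 1 lists the bounds.

The underlying ideas are classical. Fixing some players' strategies gives a *reduced game*, and equilibria restrict to equilibria of reduced games. This is the consistency principle studied by Peleg and Tijs [1996]. Tabulating conditional equilibria and extending them by one best response is the method of Kearns et al. [2001] for games on trees. Jiang and Leyton-Brown [2007] likewise assemble equilibria of action-graph games from restricted games. Our contribution is to apply this method to $k$-DCGs, conditioning on the load of the removed players, and to obtain the whole of Table 1 from it.

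## 2 PRELIMINARIES

A $k$-DCG has players $1,\dots,n$ and resources $1,\dots,m$. Player $i$ has a demand $\mathbf d_i=(d_{i1},\dots,d_{ik})\in\mathbb Z_{\ge0}^k$ and a nonempty list $S_i$ of at most $p$ strategies, each a set of resources. Resource $r$ has an arbitrary real-valued cost function $c_r$. Each user of $r$ pays $c_r$ evaluated at the sum of the demands of all its users. Put $w_j=\sum_i d_{ij}$ and $w_{\max}=\max_j w_j$.

A *load* is a tuple $\mathbf z=(\mathbf z_1,\dots,\mathbf z_m)$ of vectors in $\mathbb Z_{\ge0}^k$. For $s\in S_i$, let $\ell_i(s)$ be the load equal to $\mathbf d_i$ on the resources in $s$ and to zero elsewhere. The load of a profile is the sum of the loads of its strategies. When everyone else contributes the load $\mathbf z$, the best responses of player $i$ are

$$B_i(\mathbf z)=\operatorname*{arg\,min}_{s\in S_i}\ \sum_{r\in s}c_r(\mathbf z_r+\mathbf d_i).$$

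**Definition 1.** *(Reduced Game and PSNE) For $0\le i\le n$ and a load $\mathbf v$, the game $G_i(\mathbf v)$ has players $1,\dots,i$ and cost functions $\mathbf x\mapsto c_r(\mathbf x+\mathbf v_r)$. A profile $(s_1,\dots,s_i)$ is a PSNE of $G_i(\mathbf v)$ if*

$$s_h\in B_h\Big(\mathbf v+\sum_{g\le i,\ g\ne h}\ell_g(s_g)\Big)\qquad\text{for } h=1,\dots,i. \tag{2}$$

The original game is $G_n(\mathbf 0)$, for which (2) is the usual equilibrium condition.

As in the original analysis, arithmetic operations, comparisons, and memory accesses take unit time. We allow $\mathcal O(k)$ time to evaluate a cost function. The constants hidden in our bounds are absolute.

## 3 GENERAL COST: A REDUCED-GAME APPROACH

Once the last player has chosen a strategy, the others see her only as additional background load. This observation gives the theorem.

**Theorem 2.** *For every $k$-DCG, one can compute a PSNE or determine that there is none in time*

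$$\mathcal O\big(nkmp\,(1+w_{\max}/2)^{2km}\big).$$

*Proof.* Let $E_i(\mathbf v)$ be the set of loads of the PSNE of $G_i(\mathbf v)$, not including the background $\mathbf v$. Then $E_0(\mathbf v)=\{\mathbf 0\}$, and the game has a PSNE exactly when $E_n(\mathbf 0)\neq\emptyset$.

The conditions in (2) with $h<i$ say that $(s_1,\dots,s_{i-1})$ is a PSNE of $G_{i-1}(\mathbf v+\ell_i(s_i))$. If $\mathbf u$ is the load of this shorter profile, the condition with $h=i$ says that $s_i\in B_i(\mathbf u+\mathbf v)$. Hence

$$E_i(\mathbf v)=\big\{\mathbf u+\ell_i(s)\ :\ s\in B_i(\mathbf u+\mathbf v),\ \ \mathbf u\in E_{i-1}(\mathbf v+\ell_i(s))\big\}. \tag{3}$$

It remains to tabulate (3). Put $t_{ij}=\sum_{h\le i}d_{hj}$, and consider the sets of loads

$$U_i=\{\mathbf u: u_{rj}\le t_{ij}\ \text{for all } r,j\},\qquad V_i=\{\mathbf v: v_{rj}\le w_j-t_{ij}\ \text{for all } r,j\}.$$

Since $E_i(\mathbf v)\subseteq U_i$, we can store the sets $E_i(\mathbf v)$, $\mathbf v\in V_i$, in a Boolean table indexed by $U_i\times V_i$. By the AM–GM inequality, its size is

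$$|U_i||V_i|=\prod_{j=1}^k\big[(1+t_{ij})(1+w_j-t_{ij})\big]^m\le(1+w_{\max}/2)^{2km}. \tag{4}$$

If $\mathbf v\in V_i$, then $\mathbf v+\ell_i(s)\in V_{i-1}$. So (3) computes table $i$ from table $i-1$ in one scan of $U_{i-1}\times V_i\subseteq U_i\times V_i$. For each pair $(\mathbf u,\mathbf v)$, we find $B_i(\mathbf u+\mathbf v)$ by pricing every strategy once, and then make at most $p$ lookups and $p$ insertions. Each pricing, lookup, or insertion takes $\mathcal O(km)$ time. The total time is therefore $\mathcal O(nkmp\max_i|U_i||V_i|)$, and (4) gives the stated bound.

To output a PSNE, record the pair $(\mathbf u,s)$ behind each insertion and follow these records back from any element of $E_n(\mathbf 0)$. $\square$

The decision procedure is written out in Algorithm 1.

**Algorithm 1: PSNE existence by reduced games**

```
Input:  A k-DCG
Output: Whether the game has a PSNE

E_0(v) ← {0} for all v in V_0
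for i = 1, ..., n do
    E_i(v) ← ∅ for all v in V_i
    for (u, v) in U_{i-1} × V_i and s in B_i(u + v) do
        if u ∈ E_{i-1}(v + ℓ_i(s)) then insert u + ℓ_i(s) into E_i(v)
return (E_n(0) ≠ ∅)
```

Theorem 2 implies the original theorem at full strength. For $w_{\max}\ge2$ we have $1+w_{\max}/2\le w_{\max}$, so our bound is at most the second term of (1), even when $k$ and $m$ grow. For every $w_{\max}$, it is at most $nkmp\,(w_{\max}+1)^{2km}$, which is the quantity that this term abbreviates in the original proof.

Both algorithms are dynamic programs over the players, and their tables are related. For a guessed total $\mathbf y=\mathbf u+\mathbf v$, the original table entry $T_i(\mathbf u)$ equals 1 exactly when $\mathbf u\in E_i(\mathbf v)$. Conditioning on the background $\mathbf v$ instead of the total $\mathbf y$ removes three parts of the argument.

- **The loop over guesses and its feasibility test.** A guessed total may be unrealizable, and the original proof must show that false guesses are rejected and true ones accepted. Every background defines a valid game, so there is nothing to verify afterwards.
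- **The separate notion of stability.** A total includes the player's own demand, so the cost of a deviation depends on both her old and her new strategy. Against the load of the others, a best response is an ordinary minimum. The original Procedure 1 and the $p^2$ term in (1) disappear.
- **The separate treatment of variants.** The refinements below are read off from (4).

**Remark 3.** When $w_{\max}=1$ and $k$ grows, (1) has to be read with $w_{\max}+1$ as its base. The following example, which the proof above does not use, shows this for deterministic algorithms that access costs by evaluation.

Take $n=k\ge2$ players whose demands are the unit vectors, each choosing one of two resources. Let both resources cost $0,1,2,3$ when the first two coordinates of their load are $00,01,11,10$, respectively. Player 1 wants to join player 2, who wants to avoid her, so there is no PSNE. Now lower $c_1$ to $0$ at any one vector $\mathbf x\in\{0,1\}^k$ with $x_1=x_2=1$. The profile that puts the load $\mathbf x$ on resource 1 costs everyone $0$ and is a PSNE. An algorithm must therefore make at least $2^{k-2}$ evaluations on the unmodified game, whereas (1) with base 1 would be $\mathcal O(k^2)$.

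### VARIANT: BINARY DEMAND VECTORS

Suppose that all $\mathbf d_i\in\{0,1\}^k$, and write $\check n$ for $w_{\max}$, so that $\check n\le n$. Theorem 6 of Irfan et al. [2024] takes the better of two analyses for this case. Our single bound covers both.

**Corollary 4.** *For binary demands, Algorithm 1 runs in time $\mathcal O(nkmp\,(1+\check n/2)^{2km})$. If $\check n\ge2$ and $n\ge3$, this is*

$$\mathcal O\big(\check n^{km}\min\{nkmp\,\check n^{km},\ n^{km+1}p\}\big).$$

*Proof.* Apply Theorem 2. The first term of the minimum follows from $1+\check n/2\le\check n$. For the second, we also have $1+\check n/2\le 5n/6$. Thus the time is $\mathcal O\big(np\,(\check nn)^{km}\cdot km\,(5/6)^{km}\big)$, and $km\,(5/6)^{km}$ is bounded. $\square$

### VARIANT: $k$-CLASS CONGESTION GAME ($k$-CCG)

In a $k$-CCG, each demand has exactly one positive coordinate, called the player's *class*. Theorem 7 of Irfan et al. [2024] lowers the exponent from $2km$ to $(k+1)m$ by running a separate dynamic program for each class. Here it suffices to sort the players.

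**Corollary 5.** *For a $k$-CCG with the players sorted by class, Algorithm 1 runs in time*

$$\mathcal O\big(nkmp\,(1+w_{\max})^{(k-1)m}(1+w_{\max}/2)^{2m}\big).$$

*Proof.* Bucket sorting takes $\mathcal O(nk)$ time. For each $i$, at most one class has members both among the first $i$ players and among the rest. Every other class $j$ has $t_{ij}\in\{0,w_j\}$. Hence at least $k-1$ of the factors in (4) are at most $(1+w_{\max})^m$, and the remaining one is at most $(1+w_{\max}/2)^{2m}$. $\square$

## 4 CONCLUSION

The general-cost theorem for $k$-DCGs follows from recurrence (3), which separates the last player's equilibrium condition from the others. Counting its table entries gives a smaller bound than (1), together with the refinements for binary demands and $k$-class games. For fixed $k$ and $m$, the general bound still has degree $2km$ in $w_{\max}$. We leave open whether this degree can be lowered for arbitrary demands and costs.
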